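\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{rem}[theorem]{Remark}
\DeclareMathOperator{\cond}{cond}

\begin{document}

\title{A Short Proof of the Condition Number Bound for Nystr\"om Preconditioned Kernel Ridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a simpler proof of the theorem of Shabat, Choshen, Ben Or and Carmel that bounds the condition number of a kernel ridge regression system under Nystr\"om preconditioning. Each eigenvalue of the preconditioned matrix is written in the form $1+s^2/(t^2+\beta)$, where $\beta$ is the ridge parameter and $s^2$ is at most the approximation error. Both ends of the spectrum are read from this one formula. The proof takes no matrix square roots and quotes no result on Schur complements. It gives the original constant for every positive semidefinite matrix and every choice of columns.
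\end{abstract}

\section{Introduction}
Kernel ridge regression fits a function to $n$ labeled points by solving the linear system
\begin{equation}
(K+\beta I)\alpha=b,
\end{equation}
in which $K\in\mathbb{R}^{n\times n}$ is a positive semidefinite kernel matrix, $b$ holds the labels and $\beta>0$. Large systems of this kind are solved by conjugate gradient, which can be slow when $\beta$ is small. A common remedy is to precondition with $\tilde K+\beta I$, where $\tilde K$ is a Nystr\"om approximation of $K$ \cite{williams,cutajar}.

The main theorem of Shabat, Choshen, Ben Or and Carmel \cite[Theorem 4.5]{shabat} measures the effect of this choice. If $\tilde K$ has rank $k$ and $\Vert K-\tilde K\Vert\le M\sigma_{k+1}(K)$, then the preconditioned system has condition number at most $1+M\lambda_{k+1}(K)/\beta$. This note derives that theorem directly from the definition of $\tilde K$.

\subsection{Related work}
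The earlier proofs known to us have two stages. The first is the matrix inequality $0\le\tilde K\le K$. In \cite{shabat} the upper half is obtained by appeal to the positivity of a Schur complement, which for a singular block is part of Albert's theorem \cite{albert}. Another route is the representation $\tilde K=K^{1/2}\Pi K^{1/2}$ with an orthogonal projector $\Pi$, which appears in Gittens \cite{gittens} and is used for this purpose in \cite[Lemma 2.1]{frangella}.

The second stage transfers the inequality to the preconditioned matrix. In \cite{shabat}, a chain of matrix inequalities is conjugated by $(\tilde K+\beta I)^{-1/2}$, the inverse of the preconditioner is bounded by $\beta^{-1}I$, and a similarity leads back to the original matrix. The shortest proof we know of, and the closest work to this note, is that of D\'iaz, Epperly, Frangella, Tropp and Webber \cite[Section 5.1]{diaz}. They take $\tilde K\le K$ as known, conjugate by the same inverse square root to bound the smallest eigenvalue, and bound the largest one separately by submultiplicativity of the norm. Recent treatments also start from the positivity of $K-\tilde K$; see \cite[Corollary 1.5]{epperly} and the survey \cite{survey}. An earlier bound, for pivoted Cholesky preconditioners of univariate Gaussian kernels, is \cite[Lemma 1]{gardner}.

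\subsection{Contributions}
We replace both stages by a scalar computation on one eigenvector. It ends in an exact formula for the eigenvalue, Eq.~\ref{eq:main}, which shows at once that the eigenvalue is real, that it is at least $1$, and that it obeys the required upper bound. The proof has no auxiliary lemma. It does not construct $K^{1/2}$, $\Pi$, a block factorization or $(\tilde K+\beta I)^{-1/2}$, and it does not manipulate matrix inequalities or estimate an inverse. Singular blocks need no separate treatment.

Both devices in the computation are classical. Testing an eigenvalue equation against its eigenvector gives the generalized Rayleigh quotient \cite{golub}. The square that we expand is the one behind the positivity of Schur complements, and is also the Pythagorean identity of kernel interpolation \cite{wendland}. The contribution is only the observation that these two steps already make up a complete proof.

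\section{Preliminaries}
\subsection{Notation}
Matrices are real, and positive semidefinite matrices are symmetric. Vectors may be complex, with $v^*$ the conjugate transpose. We write $\Vert\cdot\Vert$ for the Euclidean norm and the operator norm it induces. For a positive semidefinite $K$, the symbol $\Vert v\Vert_K^2$ abbreviates the nonnegative number $v^*Kv$. The eigenvalues $\lambda_1(K)\ge\dots\ge\lambda_n(K)$ of such a matrix coincide with its singular values $\sigma_i(K)$. The relation $A\le B$ says that $B-A$ is positive semidefinite.

For positive definite $P$ and $A$, the condition number of the preconditioned matrix is
\begin{equation}
\label{eq:cond}
\cond\left[P^{-1}A\right]=\frac{\lambda_{\max}(P^{-1}A)}{\lambda_{\min}(P^{-1}A)}.
\end{equation}
This is the quantity in the convergence estimate for preconditioned conjugate gradient \cite{golub}. It is also the quantity bounded in \cite{shabat,diaz}, where it is evaluated as the condition number of $P^{-1/2}AP^{-1/2}$.

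\subsection{Nystr\"om Approximation}
Let $S$ consist of some columns of the $n\times n$ identity matrix, so that $KS$ holds the selected columns of $K$ and $S^TKS$ is the corresponding principal block. The Nystr\"om approximation of $K$ is
\begin{equation}
\tilde K=CUC^T,\qquad C=KS,\qquad U=(S^TKS)^\dagger .
\end{equation}
Here $\dagger$ is the Moore--Penrose inverse, which is the ordinary inverse when the block is nonsingular. Of its properties for a symmetric block we need only
\begin{equation}
\label{eq:U}
U^T=U,\qquad U(S^TKS)U=U .
\end{equation}

\section{Theoretical Analysis}
The following is Theorem 4.5 of \cite{shabat}, stated together with the location of the spectrum.

\begin{theorem}
\label{th:main}
Let $K\in\mathbb{R}^{n\times n}$ be positive semidefinite, let $\tilde K$ be a Nystr\"om approximation of $K$, and let $\beta>0$. Then $\tilde K+\beta I$ is positive definite, and every eigenvalue of $(\tilde K+\beta I)^{-1}(K+\beta I)$ lies in the interval $[1,\,1+\Vert K-\tilde K\Vert/\beta]$. In particular, if $\tilde K$ has rank $k$ and $\Vert K-\tilde K\Vert\le M\sigma_{k+1}(K)$, then
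\begin{equation}
\label{eq:bound}
\cond\left[(\tilde K+\beta I)^{-1}(K+\beta I)\right]\le 1+\frac{M\lambda_{k+1}(K)}{\beta}.
\end{equation}
\end{theorem}

\begin{proof}
For a unit vector $v$, put $w=SUC^Tv$. Then $Kw=\tilde Kv$, and by Eq.~\ref{eq:U},
\[
w^*Kw=v^*CU(S^TKS)UC^Tv=v^*\tilde Kv .
\]
Thus $v^*Kw$, $w^*Kv$ and $w^*Kw$ all equal $v^*\tilde Kv$, and so
\begin{equation}
\label{eq:squares}
\Vert w\Vert_K^2=v^*\tilde Kv,\qquad \Vert v-w\Vert_K^2=v^*(K-\tilde K)v .
\end{equation}
The first identity shows that $\tilde K+\beta I$ is positive definite.

Now let $v$ be a unit eigenvector of the preconditioned matrix with eigenvalue $\mu$, that is, $(K-\tilde K)v=(\mu-1)(\tilde K+\beta I)v$. Multiplying by $v^*$ gives
\begin{equation}
\label{eq:main}
\mu=1+\frac{\Vert v-w\Vert_K^2}{\Vert w\Vert_K^2+\beta}.
\end{equation}
By Eq.~\ref{eq:squares} the numerator lies between $0$ and $\Vert K-\tilde K\Vert$, while the denominator is at least $\beta$. Hence $1\le\mu\le1+\Vert K-\tilde K\Vert/\beta$, and Eq.~\ref{eq:bound} follows because $\sigma_{k+1}(K)=\lambda_{k+1}(K)$.
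\end{proof}

\begin{rem}
The choice of $w$ has a simple meaning. If $v$ holds the coefficients of a kernel expansion over all the data points, then $w$ holds the coefficients of its interpolant at the selected points. The numerator in Eq.~\ref{eq:main} is the squared interpolation error in the norm of the kernel, and $\Vert w\Vert_K$ is the norm of the interpolant.
\end{rem}

\begin{rem}
Nothing about $S$ and $U$ was used except Eq.~\ref{eq:U}. The proof therefore holds word for word when $S$ is any matrix with $n$ rows, such as a Gaussian sketch. It also holds when the smaller eigenvalues of $S^TKS$ are set to zero before the pseudo-inverse is taken, as in the rank $k$ approximation of \cite{drineas}.
\end{rem}

\section{Numerical Example}
One example, which can be checked by hand, shows that Eq.~\ref{eq:bound} can hold with equality and that the convention in Eq.~\ref{eq:cond} matters. It plays no part in the proof. Take $\beta=1$ and $k=1$, and select the first column of $K$, where
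\[
K=\begin{bmatrix}1&1&0\\1&2&0\\0&0&1\end{bmatrix},\qquad
\tilde K=\begin{bmatrix}1&1&0\\1&1&0\\0&0&0\end{bmatrix},\qquad
T=(\tilde K+I)^{-1}(K+I)=\begin{bmatrix}1&-1/3&0\\0&5/3&0\\0&0&2\end{bmatrix}.
\]
The eigenvalues of $K$ are $(3+\sqrt5)/2$, $1$ and $(3-\sqrt5)/2$. Therefore $\Vert K-\tilde K\Vert=1=\lambda_2(K)$, and with $M=1$ the right side of Eq.~\ref{eq:bound} is $2$. The eigenvalues of $T$ are $1$, $5/3$ and $2$, so the bound is attained.

On the other hand, $\Vert T\Vert\ge2$ and the first row of $T^{-1}$ is $(1,\,1/5,\,0)$, so
\[
\Vert T\Vert\,\Vert T^{-1}\Vert\ge\frac{2\sqrt{26}}{5}>2 .
\]
The theorem would thus be false if the condition number were read as the ratio of the extreme singular values of the nonsymmetric matrix $T$.

\section{Conclusions}
The condition number bound of \cite{shabat} follows from expanding one square and testing the eigenvalue equation against its eigenvector. The positivity of $\tilde K$ and of $K-\tilde K$, which earlier proofs import, comes out of the same computation. The approximation error enters as a hypothesis, exactly as in the original theorem, so the result can be combined with a spectral error bound for any method of selecting columns.

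\end{document}
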